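# Counting Ellipsoidal Basins for Context-triggered Control in Convex Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quadratic control Lyapunov functions (CLFs) are needed in context-triggered abstraction-based control, a method of Nayak et al. that replaces a state-space grid by ellipsoidal basins of attraction. The workspace is a convex polytope $P\subset\mathbb R^n$ with $n\ge2$. The basins must lie in $P$, and the controller must win from every state of $(1-\varepsilon)P$. We prove that, for any plant and specification, this takes at least $(c_n-o(1))\,\mathrm{Fl}(P)\log^n(1/\varepsilon)$ CLFs as $\varepsilon\to0$. Here $\mathrm{Fl}(P)$ counts the flags of $P$, and $c_n$ is explicit in terms of the largest volume of a hyperbolic simplex. For a single-integrator robot with mode-dependent targets, auxiliary waypoints attain the bound up to a factor $O(n^2\log n)$.

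The underlying geometric result also settles the order of growth in a covering problem of Eisenbrand, Hähnle and Niemeier. Covering $[-1+\varepsilon,1-\varepsilon]^n$ by arbitrary ellipsoids contained in $[-1,1]^n$ takes $\big(\Theta(\sqrt n\log(1/\varepsilon))\big)^n$ of them, uniformly in $n\ge2$ and $\varepsilon\le1/2$.

## I. INTRODUCTION

Grid-based abstractions handle rich temporal specifications, but their size grows quickly with the dimension and the precision. Nayak, Egidio, Della Rossa, Schmuck and Jungers [1] proposed an alternative. Their lower layer computes a finite library of quadratic CLFs whose basins of attraction avoid the obstacles. Their upper layer solves a game that decides which CLF to apply whenever the logical context changes.

The number of CLFs now plays the role of the number of grid cells, and the complexity and conservatism of the method are listed in [1] as subjects for further study. This paper relates the two. We ask how large the library must be if only a thin layer along the walls may be given up, even when the ellipsoids are chosen optimally.

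### A. Motivating Example, Challenges and Contributions

**Example.** A robot with dynamics $\dot x=u$, where $u\in U$ and $0\in\operatorname{int}U$, moves in a convex polytopic room $P\subset\mathbb R^n$. The walls $\mathcal W$ are the complement of $\operatorname{int}P$. The targets $\mathcal T_1,\dots,\mathcal T_m\subset\operatorname{int}P$ have nonempty interiors. At each time the environment selects exactly one mode $\mathcal M_j$, and the specification is

$$\phi=\square\neg\mathcal W\wedge\bigwedge_{j=1}^m\big(\Diamond\square\mathcal M_j\Rightarrow\Diamond\square\mathcal T_j\big).\tag{1}$$

This is a version of the example in [1] without the door. An unrestricted controller wins from every interior state by driving straight to the requested target. Finitely many ellipsoids, however, cannot fill the room.

**Challenges.** Near a corner of a cube, each of the $n$ distances to the walls ranges over about $\log(1/\varepsilon)$ scales. One would like to show that each combination of scales needs its own basin. There are three obstacles.

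*First*, an ellipsoid may come arbitrarily close to a wall, so it can meet arbitrarily many scales. *Second*, it may be tilted and arbitrarily eccentric. *Third*, one ellipsoid can approach many faces of a polytope, so the costs of different corners do not obviously add up.

**Contribution.** We overcome the first two obstacles by measuring ellipsoids in logarithmic coordinates, where their volume is proportional to that of a hyperbolic simplex. For the third, we prove that deep in the corners of a polytope, an ellipsoid has non-negligible volume along at most one flag.

The resulting lower bound is nearly attained in the example. For the cube, with targets in the concentric cube of half the size, it gives the following comparison. If the CLFs are centered at the targets, as in [1], their number is at least of order $\varepsilon^{-(n-1)/2}$. Waypoints reduce this to order $\log^n(1/\varepsilon)$, and no choice of quadratic CLFs reduces the order further.

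### B. Literature Review

Three lines of work are relevant. *First*, the games of [1] can be solved in quasi-polynomial time [2]. Our bounds concern the size of these games. The recent work [3] replaces quadratic CLFs by predictive controllers and reports larger certified domains in experiments. Our bounds do not apply to such non-ellipsoidal domains. Our winning strategy is the sequential composition of Burridge, Rizzi and Koditschek [4].

*Second*, the closest earlier result is due to Eisenbrand, Hähnle and Niemeier [5]. They asked how many ellipsoids in $[-1,1]^n$ are needed to cover $[-1+\varepsilon,1-\varepsilon]^n$, and constructed a covering of size $2^{O(n\log n)}(1+\log(1/\varepsilon))^n$. Their lower bound has order $\log^{n-1}(1/\varepsilon)$ and holds only for axis-parallel ellipsoids [5, Thm. 2.4]. They obtain the exponent $n$ for symmetric bodies that remain in the cube after being doubled [5, Thm. 2.7]. Coverings with such slack are also studied in [6], [7], but slack removes the first obstacle above. We obtain the exponent $n$ with neither restriction. To our knowledge, this case was open.

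*Third*, Vernicos and Walsh [8] and Faifman, Vernicos and Walsh [9] showed that flags govern volume growth in the Hilbert and Funk geometries of a polytope. We borrow their flag coordinates. Lemma 3 below is a case of Faifman's polarity invariance of Funk volume [10], [9, Prop. 3.2], and Goncharov [11] gives related integrals for hyperbolic simplices. We include a short proof of it. Its application to coverings and the one-flag property of Lemma 7 are our contribution.

## II. PRELIMINARIES

Throughout, $n\ge2$ and logarithms are natural. The closed unit ball of $\mathbb R^n$ is $B$, and $\omega_n$ is its volume. An *ellipsoid* is the image of $B$ under an invertible affine map.

### A. Libraries and Their Game

**Definition 1.** A *quadratic CLF* for a control system is a function $w(x)=(x-c_w)^\top S_w(x-c_w)$ with $S_w\succ0$, together with a feedback under which $\dot w\le-\rho w$ on the *basin* $X_w=\{w\le1\}$, for some $\rho>0$. Its *goal* is a set $R_w=\{w\le\gamma_w\}$ with $0<\gamma_w<1$. A *library* $\mathfrak W$ is a finite set of quadratic CLFs.

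**The game.** We use the game of [1, Defs. 8–11] in the following form. The *label* of a state records which regions of the specification, basins and goals contain it. Each round has two moves.

1. Player 0 sees the label and the context, and selects a CLF $w$ whose basin is in the label. Player 0 loses if there is none.
2. Player 1 selects a new context and the label of a point of $X_w$. This point must lie in $R_w$ if the current label contains $R_w$.

The *persistent live-group* of $w$ is the assumption that $R_w$ is eventually visited whenever $w$ and the context stay fixed forever. Player 0 wins an infinite play if it violates such an assumption or satisfies the specification. We write $X_{\rm win}$ for the set of states from which Player 0 wins in every initial context. The first move gives

$$X_{\rm win}\subseteq\bigcup_{w\in\mathfrak W}X_w.\tag{2}$$

**Remark 1.** We allow auxiliary goals, whereas [1] takes the regions to be reached from the specification. We also count a CLF once if it is used in several contexts. Our lower bounds use the game only through (2), so they apply to the game of [1] unchanged. That game's control graph has two Player 1 vertices per CLF, so they also bound its size.

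### B. Polytopes and Flags

Let $P=\{x:h_i(x)\ge0\text{ for all }i\}$ be a bounded convex polytope with $0\in\operatorname{int}P$. There is one affine function $h_i$ per facet, normalized by $h_i(0)=1$. For $0<\varepsilon\le1/2$ we put

$$P_\varepsilon=(1-\varepsilon)P=\{x:h_i(x)\ge\varepsilon\text{ for all }i\},\qquad L=\log(1/\varepsilon).$$

A *flag* is a chain of faces $\emptyset=F_0\subset F_1\subset\dots\subset F_n\subset F_{n+1}=P$ with $\dim F_k=k-1$. Thus $F_1$ is a vertex and $F_2$ is an edge. The number of flags is $\mathrm{Fl}(P)$. The cube $Q=[-1,1]^n$ has $2^nn!$ flags.

### C. Hyperbolic Volume and Translative Coverings

We view $\operatorname{int}B$ as the Klein model of hyperbolic space. Its distance $d$ and volume $\mu$ are given by

$$\cosh d(x,q)=\frac{1-\langle x,q\rangle}{\sqrt{(1-|x|^2)(1-|q|^2)}},\qquad d\mu(x)=\frac{dx}{(1-|x|^2)^{(n+1)/2}}.\tag{3}$$

Isometries are the projective maps induced by Lorentz transformations of the vectors $(1,x)$. They act transitively, extend to $B$, and map simplices to simplices. Let $v_n$ be the supremum of $\mu(\Delta)$ over all simplices $\Delta\subset B$. It is attained by the regular ideal simplex [12].

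**Lemma 1** (Thurston; see [13, Sec. C.2]). *For $n\ge2$, we have $n!\,v_n\le\pi n$.*

**Lemma 2** (Rogers [14], Rogers and Zong [15]). *For convex bodies $\Sigma,K\subset\mathbb R^n$, the body $\Sigma$ can be covered by at most*

$$(n\log n+n\log\log n+5n)\,\operatorname{vol}(\Sigma-K)/\operatorname{vol}(K)$$

*translates of $K$.*

## III. PROBLEM STATEMENT

The synthesis problem of [1] asks for some set of winning initial states. To measure conservatism, we prescribe that set.

**Definition 2.** A library is *$\varepsilon$-complete* in $P$ if all its basins lie in $P$ and $P_\varepsilon\subseteq X_{\rm win}$. A library in $Q$ is *central* if all its centers lie in $\frac12Q$.

Basins that avoid the walls, as in [1, Def. 6], lie in $P$. The construction in [1, Sec. VI-A] centers each CLF in the region to be reached. It therefore produces a central library whenever these regions lie in $\frac12Q$.

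**Problem 1.** Find the smallest size of an $\varepsilon$-complete library, with and without the requirement that it be central.

## IV. OVERVIEW OF THE BOUNDS

Let $N(P,\varepsilon)$ be the least number of ellipsoids contained in $P$ that cover $P_\varepsilon$, and put

$$G(P,\varepsilon)=\frac{\mathrm{Fl}(P)\,L^n}{n!\,\omega_n}.$$

Our main result is geometric.

**Theorem 1.** *Let $n\ge2$.*

*(i) For every $0<\varepsilon\le1/2$,*

$$\Big(\frac{\sqrt n\,L}{7}\Big)^n\le\frac{\log^n\big((2-\varepsilon)/\varepsilon\big)}{\pi n\,\omega_n}\le N(Q,\varepsilon)\le(4\sqrt n\,L)^n.$$

*(ii) There is an absolute constant $C$ such that every convex polytope $P$ as in Section II-B satisfies*

$$\frac1{\pi n}\le\frac1{n!\,v_n}\le\liminf_{\varepsilon\to0}\frac{N(P,\varepsilon)}{G(P,\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(P,\varepsilon)}{G(P,\varepsilon)}\le Cn\log n.$$

*Both upper bounds are achieved by ellipsoids in the interior of the polytope.*

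The upper bound in (i) is the construction of [5]. The next result transfers Theorem 1 to Problem 1.

**Theorem 2.** *For every plant and specification, an $\varepsilon$-complete library in $P$ has at least $N(P,\varepsilon)$ members.*

*For the robot of Section I-A with a fixed room and fixed targets, there are $\varepsilon$-complete libraries of size at most $(2Cn\log n+o(1))\,G(P,\varepsilon)$ as $\varepsilon\to0$. If $P=Q$ and the targets lie in $\frac12Q$, then $2(4\sqrt n\,L)^n+2m$ CLFs suffice for every $\varepsilon\le1/2$.*

The first assertion follows directly from (2). For central libraries, the dependence on $\varepsilon$ is polynomial instead.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. For every plant and specification, a central $\varepsilon$-complete library in $Q$ has at least*

$$\frac1{\omega_{n-1}}\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{(n-1)/2}\ge\Big(\frac{n-1}{35\,\varepsilon}\Big)^{(n-1)/2}$$

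*members. For the robot of Section I-A with targets in $\frac12Q$, there is one with at most $(64(n-1)/\varepsilon)^{(n-1)/2}+2m$ members.*

Section V proves the lower bounds, and Section VI proves the upper bounds.

## V. PROOF DETAILS: LOWER BOUNDS

### A. The Logarithmic Volume of an Ellipsoid

A *frame* is a basis $y_0\equiv1,y_1,\dots,y_n$ of the affine functions on $\mathbb R^n$. On the orthant $\{y_1,\dots,y_n>0\}$ it defines the measure

$$d\nu=\frac{dy_1\cdots dy_n}{y_1\cdots y_n},$$

which is Lebesgue measure in the coordinates $\log y_k$.

Let $E$ be an ellipsoid on which all $y_k$ are nonnegative, and choose affine coordinates in which $E=B$. Every nonzero affine function that is nonnegative on $E$ is then a positive multiple of $1-\langle q,x\rangle$ for a unique $q\in B$, which we call its *pole*. Let $q_0=0,q_1,\dots,q_n$ be the poles of the frame, and let $\Delta$ be their convex hull. The *thickness* at $x\in\operatorname{int}E$ is

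$$\psi(x)=\int_\Delta\cosh^{-(n+1)}d(x,q)\,d\mu(q).$$

By (3), $\cosh^{-(n+1)}d(0,q)\,d\mu(q)=dq$. Hence $\psi(x)$ is the Euclidean volume of the image of $\Delta$ under any isometry that moves $x$ to $0$. For the same reason, for every $q\in\operatorname{int}B$ and $R\ge0$,

$$\int_{d(x,q)\ge R}\cosh^{-(n+1)}d(x,q)\,d\mu(x)=\omega_n(1-\tanh^nR).\tag{4}$$

**Lemma 3.** *On $\operatorname{int}E$ we have $d\nu=n!\,\psi\,d\mu$. Consequently,*

$$\nu(E)=n!\,\omega_n\,\mu(\Delta)\le n!\,\omega_nv_n.$$

*Proof.* Fix $x\in\operatorname{int}B$. The projective map $q\mapsto q/(1-\langle q,x\rangle)$ has Jacobian $(1-\langle q,x\rangle)^{-(n+1)}$. It maps $\Delta$ onto the simplex with vertices $0$ and $q_k/(1-\langle q_k,x\rangle)$. Therefore

$$\frac{d\nu}{dx}=\frac{|\det(q_1,\dots,q_n)|}{\prod_{k=1}^n(1-\langle q_k,x\rangle)}=n!\int_\Delta\frac{dq}{(1-\langle q,x\rangle)^{n+1}}.$$

By (3), this is the first claim. The second follows by exchanging the integrals and applying (4) with $R=0$. ∎

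*Proof of the lower bounds in Theorem 1(i).* The frame $y_k=1-x_k$ gives $\nu(Q_\varepsilon)=\log^n((2-\varepsilon)/\varepsilon)$. By Lemmas 1 and 3, every ellipsoid $E\subseteq Q$ has $\nu(E)\le\pi n\omega_n$. This proves the second inequality. The first follows from Stirling's bound

$$\omega_n\le(\pi n)^{-1/2}(2\pi e/n)^{n/2}\tag{5}$$

and from $(\pi n)^{1/(2n)}\sqrt{2\pi e}<7$ for $n\ge2$. ∎

**Remark 2.** A similar bound holds if conservatism is measured by volume. Suppose that ellipsoids in $Q$ cover all of $Q$ except a set of volume $\delta\in(0,1)$. The region $\{0<y_k\le1,\ \prod_k y_k\ge\delta\}$ has $\nu$-measure $\log^n(1/\delta)/n!$, and its uncovered part has $\nu$-measure at most $1$. So at least $(\log^n(1/\delta)/n!-1)/(\pi n\omega_n)$ ellipsoids are needed.

### B. Thick Points

For a general polytope we will use one frame per flag. Applying Lemma 3 to each frame separately would let every ellipsoid serve all flags, and the factor $\mathrm{Fl}(P)$ would be lost. To keep it, we first show that almost all logarithmic volume lies at thick points.

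**Lemma 4.** *For every $\sigma>0$ there is $\tau\in(0,1]$, depending only on $n$ and $\sigma$, such that*

$$\nu(\{x\in\operatorname{int}E:\psi(x)<\tau\})\le\sigma$$

*for every frame and every ellipsoid $E$ on which the frame is nonnegative.*

*Proof.* Let $\Delta_s$ be the set of points of $\Delta$ at hyperbolic distance less than $s$ from $\partial\Delta$. We claim that $\mu(\Delta_s)\to0$ as $s\to0$, uniformly in $\Delta$.

Let $n\ge3$. A boundary point nearest to an interior point of $\Delta$ is the foot of a perpendicular onto a facet. Each facet has $(n-1)$-dimensional volume at most $v_{n-1}$. At distance $t$ from a hyperplane, the volume element is $\cosh^{n-1}t\,dt$ times that of the hyperplane. Hence

$$\mu(\Delta_s)\le(n+1)\,v_{n-1}\,s\cosh^{n-1}s.$$

Let $n=2$. Then $\Delta$ lies in an ideal triangle, and all ideal triangles are congruent and have finite area. So for every $\sigma'>0$, all of $\Delta$ except an area $\sigma'$ lies in a disc whose radius depends only on $\sigma'$. In this disc, the $s$-neighborhoods of three lines have area tending to $0$ with $s$, uniformly in the lines. This proves the claim.

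Now let $b(s)$ be the volume of a hyperbolic ball of radius $s$, and put

$$\tau=\min\{1,\ b(s)\cosh^{-(n+1)}(s+1/s)\}.$$

If $x$ is within distance $1/s$ of some $q\in\Delta\setminus\Delta_s$, then the ball of radius $s$ around $q$ lies in $\Delta$, and so $\psi(x)\ge\tau$. Thus, when $\psi(x)<\tau$, every $q\in\Delta$ lies in $\Delta_s$ or satisfies $d(x,q)\ge1/s$. Lemma 3 and (4) give

$$\nu(\{\psi<\tau\})\le n!\,\omega_n\Big(\mu(\Delta_s)+v_n\big(1-\tanh^n(1/s)\big)\Big).$$

This is at most $\sigma$ for sufficiently small $s$. ∎

Next we compare the values of affine functions at two points $x,x'\in\operatorname{int}E$. For a nonzero affine function $\ell$ that is nonnegative on $E=B$, put

$$r(\ell)=\sqrt{\frac{1-|x|^2}{1-|x'|^2}}\cdot\frac{\ell(x')}{\ell(x)}.$$

Exchanging $x$ and $x'$ replaces $r$ by $1/r$.

**Lemma 5.** *Let $d=d(x,x')$. Then $e^{-d}\le r(\ell)\le e^d$. If $\psi(x)\ge\tau$, then $r(y_k)\ge\tau^2e^d/16$ for all but at most one $k\in\{0,\dots,n\}$.*

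*Proof.* Let $q$ be the pole of $\ell$. Then $r(\ell)$ is the ratio of the Lorentz products of $(1,q)$ with $(1,x')/\sqrt{1-|x'|^2}$ and with $(1,x)/\sqrt{1-|x|^2}$. It is therefore unchanged when one isometry is applied to $q$, $x$ and $x'$. So we may assume that $x=0$ and $x'=(\tanh d)\,u$ with $|u|=1$. In this position,

$$r(\ell)=\frac{1-\langle q,u\rangle}2\,e^d+\frac{1+\langle q,u\rangle}2\,e^{-d}.$$

This proves the first claim. Since $|q-u|^2\le2(1-\langle q,u\rangle)$, it also gives $r(\ell)\ge|q-u|^2e^d/4$.

In the same position, the simplex of poles has Euclidean volume $\psi(x)\ge\tau$. A simplex in $B$ with an edge of length $a$ has volume at most $2^{n-1}a/n!\le a$. The poles are therefore pairwise at distance at least $\tau$, and at most one is at distance less than $\tau/2$ from $u$. ∎

Intuitively, as one moves away from a thick point, all functions of the frame except possibly one grow by nearly the largest possible factor.

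### C. One Flag per Ellipsoid

For a nonempty proper face $F$, let $\ell_F$ be the average of the functions $h_i$ that vanish on $F$. It is nonnegative on $P$, and its zero set in $P$ is $F$. Put $\ell_\emptyset\equiv1$.

For a flag $f$, let $y_k=\ell_{F_k}$ for $0\le k\le n$. Each $y_k$ vanishes on $F_k$ but not on all of $F_{k+1}$. Hence $y_k,\dots,y_n$ is a basis of the affine functions that vanish on $F_k$. In particular $y_0,\dots,y_n$ is a frame, whose measure and thickness we denote by $\nu_f$ and $\psi_f$.

Let $H\ne P$ be a face, and let $k=k_f(H)$ be the largest index with $F_k\subseteq H$. Then

$$\ell_H=a\,y_k+\sum_{j>k}b_jy_j\qquad\text{with }a>0.\tag{6}$$

The sign of $a$ follows by evaluating at a point of $F_{k+1}\setminus H$.

For $0<\eta<1$, define the *deep region* of $f$ by

$$D_f(\eta)=\{x\in\mathbb R^n:0<y_k(x)\le\eta\,y_{k-1}(x)\text{ for }k=1,\dots,n\}.$$

For small $\eta$, the first term of (6) dominates on this region. So there are $A\ge1$ and $\eta_0\in(0,1)$, depending only on $P$, such that for all $f$ and $H$,

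$$A^{-1}y_{k_f(H)}\le\ell_H\le A\,y_{k_f(H)}\qquad\text{on }D_f(\eta_0).\tag{7}$$

Applied to facets, this gives $h_i\ge y_n/A$ on $D_f(\eta_0)$. In particular, $D_f(\eta_0)\subset\operatorname{int}P$.

**Lemma 6.** *For fixed $\eta\le\eta_0$ and sufficiently small $\varepsilon$,*

$$\nu_f(D_f(\eta)\cap P_\varepsilon)\ge\frac{(L-\log A-n\log(1/\eta))^n}{n!}.$$

*Proof.* In the coordinates $t_k=\log(y_{k-1}/y_k)$, the measure $\nu_f$ is Lebesgue measure. The set $D_f(\eta)\cap\{y_n\ge A\varepsilon\}$ lies in $P_\varepsilon$. In these coordinates it is the simplex $\{t_k\ge\log(1/\eta),\ \sum_kt_k\le L-\log A\}$. ∎

The following lemma is the key step.

**Lemma 7.** *For every $\tau\in(0,1]$ there is $\eta\in(0,\eta_0]$ with the following property. For every ellipsoid $E\subseteq P$, at most one flag $f$ has a point $x\in D_f(\eta)\cap\operatorname{int}E$ with $\psi_f(x)\ge\tau$.*

*Proof.* Put $\kappa=\tau^2/16$, and choose $\eta\le\eta_0$ with $\eta<\kappa^2/A^2$. Suppose that distinct flags $f=(F_j)$ and $f'=(F'_j)$ have such points $x$ and $x'$. Write $d=d(x,x')$ and $r(H)=r(\ell_H)$. By Lemma 5, applied at $x$ and at $x'$, each of the two inequalities

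$$r(F_j)\ge\kappa e^d,\qquad r(F'_j)\le\kappa^{-1}e^{-d}\tag{8}$$

fails for at most one $j\in\{0,\dots,n\}$.

*Step 1: locating the exceptions.* Let $k\ge1$ be the first index with $F_k\ne F'_k$. Then $k_{f'}(F_k)=k-1$, so (7) gives $\ell_{F_{k-1}}(x')\le A\,\ell_{F_k}(x')$. At $x$ we have $\ell_{F_k}(x)\le\eta\,\ell_{F_{k-1}}(x)$. Hence

$$e^{-d}\le r(F_{k-1})\le A\eta\,r(F_k)<\kappa^2e^d.\tag{9}$$

The first inequality of (8) therefore fails at $j=k-1$. By symmetry, so does the second. Both consequently hold for every $j\ne k-1$.

*Step 2: the vertices and the edges differ.* By (9), we have $\kappa^{-1}e^{-d}<\kappa e^d$. So (8) implies that $F_j\ne F'_j$ for every $j\in\{0,\dots,n\}$ other than $k-1$. Since $F_0=F'_0=\emptyset$, it follows that $k=1$. As $n\ge2$, we obtain $F_1\ne F'_1$ and $F_2\ne F'_2$.

*Step 3: the edges coincide.* By (8) at $j=1$, we have $r(F_2)\le e^d\le r(F_1)/\kappa$. Since (7) gives $\ell_{F_1}(x')\le A$, we get

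$$\ell_{F_2}(x')\le\frac1\kappa\cdot\frac{\ell_{F_2}(x)}{\ell_{F_1}(x)}\cdot\ell_{F_1}(x')\le\frac{A\eta}{\kappa}<\frac1A.$$

If the vertex $F'_1$ were not on $F_2$, then (7) would give $\ell_{F_2}(x')\ge1/A$. So $F_2$ is the edge joining the distinct vertices $F_1$ and $F'_1$. By symmetry, $F'_2$ is the same edge. This contradicts Step 2. ∎

*Proof of the lower bound in Theorem 1(ii).* Fix $\sigma>0$. Take $\tau$ from Lemma 4 and then $\eta$ from Lemma 7. For an ellipsoid $E\subseteq P$, apply Lemma 3 to the one flag allowed by Lemma 7, if there is one. Apply Lemma 4 to all other flags. This yields

$$\sum_f\nu_f(E\cap D_f(\eta))\le n!\,\omega_nv_n+\mathrm{Fl}(P)\,\sigma.\tag{10}$$

Summing over a covering of $P_\varepsilon$ and using Lemma 6, we obtain

$$N(P,\varepsilon)\,\big(n!\,\omega_nv_n+\mathrm{Fl}(P)\,\sigma\big)\ge\frac{\mathrm{Fl}(P)\,(L-O(1))^n}{n!}.$$

Let $\varepsilon\to0$ and then $\sigma\to0$. ∎

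**Remark 3.** We may take $\eta$ arbitrarily small, and $D_f(\eta)$ shrinks to a vertex as $\eta\to0$. The bound therefore holds even if only the part of $P_\varepsilon$ in a fixed neighborhood of the vertices must be covered. In particular, it persists when the room contains obstacles that stay away from the vertices.

### D. Central Libraries

Here a standard cap-counting argument suffices.

*Proof of the lower bound in Theorem 3.* Let $E\subseteq Q$ have center $c\in\frac12Q$. Its half-width $b$ in the first coordinate is at most $1-c_1$. If its section at $x_1=1-\varepsilon$ is nonempty, that section is a copy of the parallel central section scaled by $\sqrt{1-a^2}$, where

$$a=\frac{1-\varepsilon-c_1}{b}\ge1-2\varepsilon.$$

The central section is an ellipsoid in $[-1,1]^{n-1}$, so Hadamard's inequality bounds its volume by $\omega_{n-1}$. The section at $x_1=1-\varepsilon$ thus has volume at most $\omega_{n-1}(4\varepsilon(1-\varepsilon))^{(n-1)/2}$.

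By (2), these sections cover a facet of $Q_\varepsilon$, which has volume $(2(1-\varepsilon))^{n-1}$. Dividing gives the first bound. The second follows from (5) in dimension $n-1$ and from $4\pi e<35$. ∎

## VI. PROOF DETAILS: UPPER BOUNDS

### A. Constructing Coverings

*Proof of the upper bound in Theorem 1(i), following [5].* In the orthant $x\ge0$, use the coordinates $y_k=1-x_k\in[\varepsilon,1]$. Cover $[\varepsilon,1]$ by $\lceil\sqrt n\,L/2\rceil$ subintervals of $(0,1]$ whose endpoints have ratio $e^{2/\sqrt n}$. A product of such intervals, with midpoints $a_k$, lies in the ellipsoid

$$\sum_k(y_k/a_k-1)^2\le n\tanh^2(1/\sqrt n).$$

The right side is less than $1$, so this ellipsoid lies in $\{0<y_k<2\}=\operatorname{int}Q$. The $2^n$ orthants together need at most $(2+\sqrt n\,L)^n\le(4\sqrt n\,L)^n$ ellipsoids. ∎

*Proof of the upper bound in Theorem 1(ii).* Choose a point $p_F$ in the relative interior of each nonempty face $F$. The simplices $P_f=\operatorname{conv}(p_{F_1},\dots,p_{F_{n+1}})$, one per flag, cover $P$. Fix a flag $f$.

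At a point $x=\sum_j\lambda_jp_{F_j}$ of $P_f$, each value $\ell_H(x)$ lies between two positive constant multiples of $\sum_{j>k_f(H)}\lambda_j$. So there is $A'\ge1$, depending only on $P$, such that on $P_f$,

$$y_j\le A'y_k\quad(j\ge k),\qquad y_{k_f(H)}\le A'\ell_H.\tag{11}$$

On $P_f\cap P_\varepsilon$, the coordinates $t_k=\log(y_{k-1}/y_k)$ therefore satisfy $t_k\ge-\log A'$ and $\sum_kt_k\le L$. Fix $M$ with $4n^2e^{-M}\le\eta_0$. We cover two parts separately.

*Points with some $t_k<M$.* For $x\in P_f\cap P_\varepsilon$, consider the ellipsoid

$$\Big\{z:\sum_{k=1}^n\big(y_k(z)/y_k(x)-1\big)^2\le\beta^2\Big\}.$$

By (6) and (11), its points satisfy $|h_i(z)-h_i(x)|\le C_P\,\beta\,h_i(x)$, where $C_P$ depends only on $P$. For a sufficiently small fixed $\beta$, it thus lies in $\operatorname{int}P$. In the coordinates $t$, it contains a cube of fixed size around $x$. The part under consideration lies in $n$ boxes, each with one side of length $O(1)$ and all other sides of length $O(L)$. Hence $O(L^{n-1})$ such ellipsoids cover it.

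*Points with all $t_k\ge M$.* In the coordinates $s_k=\log y_k$, these points lie in the simplex $\Sigma=\{t_k\ge M,\ \sum_k t_k\le L\}$, whose volume is at most $L^n/n!$. Put $\varrho=1-1/n$ and

$$K=\Big\{s:\ e^{s_k}\ge\tfrac12\text{ for all }k,\quad\sum_k(e^{s_k}-1)^2\le\varrho^2\Big\}.$$

This is a convex body, because $(e^s-1)^2$ is convex where $e^s\ge1/2$. The translate of $K$ by $(\log a_k)_k$ lies in the ellipsoid $\sum_k(y_k/a_k-1)^2\le\varrho^2$, on which $a_k/n\le y_k\le2a_k$. If the translate meets $\Sigma$, then $y_k/y_{k-1}\le4n^2e^{-M}$ on the whole ellipsoid. That ellipsoid then lies in $D_f(\eta_0)\subset\operatorname{int}P$.

Let $Z=\varrho\,(B\cap[-\frac12,\frac12]^n)$. Substituting $z_k=e^{s_k}-1$ and using the symmetry of $Z$, we get

$$\operatorname{vol}K\ge\int_Z\prod_k\frac1{1+z_k}\,dz\ge\int_Z\Big(1-\sum_kz_k\Big)dz=\operatorname{vol}Z.$$

We have $\varrho^n\ge1/4$. The fraction of $B$ outside $[-\frac12,\frac12]^n$ is less than $1$ for each $n$. It is also at most $n(3/4)^{n/2}$, which tends to $0$. Hence $\operatorname{vol}K\ge c\,\omega_n$ for an absolute constant $c>0$.

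Finally, $\operatorname{vol}(\Sigma-K)\le L^n/n!+O(L^{n-1})$. By Lemma 2, at most $(Cn\log n+o(1))L^n/(n!\,\omega_n)$ translates cover $\Sigma$. Summing over the flags completes the proof. ∎

**Remark 4.** The constant $1/(n!\,v_n)$ is exact for *fractional* coverings. These are measures on the ellipsoids in $P$ that cover each point of $P_\varepsilon$ with weight at least $1$. Their least total mass is $(1+o(1))\,G(P,\varepsilon)/(n!\,v_n)$.

The lower bound follows by integrating (10). For the upper bound, take a compact hyperbolic simplex of volume close to $v_n$ with one vertex at $0$. Lemma 3 then gives an ellipsoid $E_0$ in the open orthant with $\nu(E_0)$ close to $n!\,\omega_nv_n$. Its translates in logarithmic coordinates are ellipsoids, and those that meet $\Sigma$ lie in $P$ if $M$ is large enough. In the preceding proof, use these translates with density $1/\nu(E_0)$ in place of Lemma 2.

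**Lemma 8.** *For $0<\varepsilon\le1/2$, the cube $Q_\varepsilon$ is covered by at most $(64(n-1)/\varepsilon)^{(n-1)/2}$ ellipsoids in $\operatorname{int}Q$ that are centered at $0$.*

*Proof.* Let $J=\lceil\pi\sqrt{(n-1)/\varepsilon}\rceil\le4\sqrt{(n-1)/\varepsilon}$ and $\delta=\pi/(2J)$. For angles $\alpha_2,\dots,\alpha_n\in\{\delta,3\delta,\dots,(2J-1)\delta\}$, consider the image of $B$ under

$$x_1=z_1,\qquad x_k=z_1\cos\alpha_k+z_k\sin\alpha_k\quad(k\ge2).$$

This ellipsoid lies in $Q$. For each $b\in[-1,1]$, the permitted angle $\alpha$ nearest to $\arccos b$ satisfies

$$|b-\cos\alpha|\le\delta\sin\alpha+\delta^2/2\le2\delta\sin\alpha,$$

because $\sin\alpha\ge2\delta/\pi$. With these angles, the point $(1-\varepsilon/2)(1,b_2,\dots,b_n)$ has a preimage $z$ with $|z|^2\le(1-\varepsilon/2)^2(1+\varepsilon)\le1$.

Repeat the construction for each of the $n$ coordinates. By convexity and central symmetry, the resulting $nJ^{n-1}\le(2J)^{n-1}$ ellipsoids cover $Q_{\varepsilon/2}$. Scaling them by $1-\varepsilon/2$ gives the claim. ∎

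### B. From Coverings to Winning Strategies

We return to the robot of Section I-A. Choose $\lambda>0$ with $\lambda(P-P)\subseteq U$. Under the feedback $u=-\lambda(x-c_w)$ we have $\dot w=-2\lambda w$, so every ellipsoid in $P$ is the basin of a quadratic CLF. We say that $w$ *feeds* $w'$ if $c_w\in\operatorname{int}X_{w'}$.

**Lemma 9.** *Suppose that all basins lie in $\operatorname{int}P$. Suppose also that, for every $w\in\mathfrak W$ and every $j$, a sequence of feeding steps leads from $w$ to a CLF centered in $\operatorname{int}\mathcal T_j$. Then the goals can be chosen so that $X_{\rm win}=\bigcup_wX_w$ for the specification (1).*

*Proof.* Choose $R_w$ so small that it lies in the basin of every CLF fed by $w$, and in every target whose interior contains $c_w$. Let the *$j$-rank* of $w$ be the least number of feeding steps to a CLF centered in $\operatorname{int}\mathcal T_j$. For each $j$, fix a total order of $\mathfrak W$ by increasing $j$-rank. In mode $\mathcal M_j$, Player 0 selects the first CLF whose basin is in the current label.

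A play that starts in a basin stays in the union of the basins, so it is infinite and avoids the walls. Suppose that its mode is eventually always $\mathcal M_j$. The previously selected CLF is always available, so from then on the selection can only move earlier in the order. It is therefore eventually a fixed CLF $w$.

If the live-group assumption holds, the play then enters $R_w$ and stays there. The $j$-rank of $w$ is $0$, since otherwise a CLF of smaller rank would be available in $R_w$. Thus $R_w\subseteq\mathcal T_j$, and (1) holds. ∎

Every segment in $\operatorname{int}P$ lies in the interior of a thin ellipsoid in $\operatorname{int}P$ centered at its midpoint. We call such an ellipsoid a *needle* for the segment.

*Proof of the upper bounds in Theorems 2 and 3.* Fix points $p_j\in\operatorname{int}\mathcal T_j$.

For a general room, let $Y$ be the convex hull of $\frac12P$ and the points $p_j$. Choose $\delta>0$ with $3\delta<\operatorname{dist}(Y,\partial P)$. Take a finite $\delta$-net of $Y$ that contains the points $p_j$, and take the balls of radius $3\delta$ around its points. Since $Y$ is convex, feeding steps connect any two of these balls. Their number does not depend on $\varepsilon$.

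Add the covering from Theorem 1(ii). For each center $c$ in that covering, add a needle for $[0,c]$. The covering ellipsoid feeds its needle. The needle has center $c/2\in Y$, so it feeds a ball. Lemma 9 shows that this library is $\varepsilon$-complete, and its size is at most twice that of the covering plus a constant.

For $P=Q$ with targets in $\frac12Q$, replace the balls by needles for $[0,2p_j]$ and $[-p_j,p_j]$. Every CLF centered at $0$ feeds each needle for $[0,2p_j]$. That needle is centered at $p_j$ and feeds the needle for $[-p_j,p_j]$, which is centered at $0$. Adding the ellipsoids of Lemma 8 gives a central library satisfying Lemma 9, which proves Theorem 3. Adding instead the covering from Theorem 1(i), with a needle for $[-c,c]$ for each of its centers $c$, completes the proof of Theorem 2. ∎

## VII. NUMERICAL EXAMPLE

The table evaluates the lower bounds for the cube at $\varepsilon=0.01$. In a room of side $10$, as in [1], this gives up a layer of width $0.05$ along the walls. The dimensions $6$ and $12$ correspond to three and six planar robots controlled by one joint library, without collision constraints.

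| Dimension $n$ | 2 | 3 | 6 | 12 |
|---|---|---|---|---|
| Any library (Theorem 1(i)) | 2 | 4 | 226 | $9.6\cdot10^6$ |
| Central library (Theorem 3) | 5 | 32 | $1.8\cdot10^4$ | $5.0\cdot10^{10}$ |

The cost is small in the plane and large in moderate dimension. It comes from the restriction to quadratic functions. For the single integrator, the single CLF $\sum_kx_k^{2p}$, with an integer $p>(\log n)/(2\varepsilon)$, has a sublevel set that contains $Q_\varepsilon$ and lies in $\operatorname{int}Q$.

## VIII. CONCLUSION

A context-triggered controller whose ellipsoidal basins lie in a convex polytope, and which wins from all of $P_\varepsilon$, needs on the order of $\mathrm{Fl}(P)\log^n(1/\varepsilon)$ CLFs or more as $\varepsilon\to0$. For the single-integrator example, waypoints attain this order, and our bounds determine the leading constant up to a factor polynomial in $n$. In this setting, quadratic certificates can replace a uniform grid by a family of the size of a logarithmic grid, but not by one of smaller order.

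Two questions remain open here. We determined the exact leading constant only for fractional coverings, and we do not know whether $N(P,\varepsilon)/G(P,\varepsilon)$ converges to a limit that depends only on $n$. We also do not know how the bounds change for convex polynomial CLFs of higher degree.
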